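\documentclass{autart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}
\allowdisplaybreaks[3]
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cI}{\mathcal I}
\newcommand{\sys}{\mathsf p}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}

\begin{document}
\begin{frontmatter}
\title{Inverse reinforcement learning for indefinite mean-field social optimization from one continuously observed run}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper strengthens the convergence theory of Cao, Li and Wang for inverse reinforcement learning (RL) in indefinite linear-quadratic mean-field (MF) social optimization with multiplicative noise. That theory needs the exact model or exact expectations, restricts the initial weights, and gives no rate. For their iteration, started with a positive definite effective control weight, we remove the initial stabilizer. Under a controllability-type condition, its bounded nonterminating runs have error of exact order $1/l$ after $l$ steps. We then learn the weights, without an initial guess, from one continuously observed run of $N$ agents on $[0,T]$. We assume known expert gains, one Brownian motion per agent, a diffusion coefficient matrix of rank at least two, and pathwise excitation. If the expert's deterministic MF state is recorded and the diffusion does not vanish along it, equivalent weights are recovered exactly with probability one. If the expert feeds back the population average instead, then with high probability the learned weights give stabilizing gains with error $O((NT)^{-r/2})$, for an explicitly defined order $r$. This rate is locally minimax among estimators with well-conditioned weights. For generic systems with $n$ states and $m$ inputs, $\lfloor n/10\rfloor\le r\le n$ when $m=1$, and the optimal rate among all estimators is $(NT)^{-3/2}$ when $m\ge7$ and $n\ge30m$.
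\end{abstract}
\end{frontmatter}

\section{Introduction}
Mean-field (MF) social control describes many cooperating agents that interact through their average state. In the linear-quadratic (LQ) case, asymptotically optimal decentralized policies come from two Riccati equations \citep{Huang2012}, also under multiplicative noise and indefinite weights \citep{Wang2021}. These designs start from a known cost.

Inverse optimal control \citep{Kalman1964} and inverse reinforcement learning (RL) \citep{Ng2000} start from observed behavior and seek a cost that explains it. One approach alternates policy evaluation with a weight update \citep{Xue2022}. It has been extended to It\^o systems \citep{Sun2024} and to systems with jumps \citep{Du2026}. Another approach uses the linearity of the optimality conditions in the weights \citep{Boyd1994}. In this way, \citet{Gunther2026} described all consistent definite costs of LQ games with multiplicative noise and known dynamics. \citet{Yu2025} gave a convex model-free method for deterministic systems with an $O(1/k)$ iteration rate. \citet{Zhang2023} proved statistical consistency under additive noise, and \citet{Lambrecht2026} studied identifiability in LQ MF games.

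The closest work is \citet{Cao2026}, which treats indefinite MF social optimization with multiplicative noise. Its Theorems 2 and 3 assert that a two-loop iteration converges to equivalent weights through stabilizing gains, and its Theorem 5 carries the convergence over to the model-free setting. Three limitations remain. First, the initial gains must be stabilizing, and the initial weights must be ordered relative to the unknown final weights. Second, no rate is given. Third, the model-free data consist of exact expectations, which finitely many trajectories do not supply.

In this paper, we first sharpen the analysis of that iteration. We then obtain equivalent weights and stabilizing gains from one run of a finite population, and determine the best possible accuracy.

The second part rests on two observations. With one Brownian motion per agent, a continuous record determines the dynamics up to a single scalar. Moreover, equivalent weights are not unique, so one can select weights whose optimal gains are insensitive to that scalar. The tools behind the first observation, quadratic variation and Girsanov's theorem, are classical \citep{Liptser2001}. The second is related to higher-order orthogonality to a nuisance parameter \citep{Mackey2018}. Our lower bound follows Le Cam's change-of-measure method. The main difficulty is to find how much insensitivity the two coupled Riccati equations allow.

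Our contributions are the following.
\begin{enumerate}
\item[(1).] For the iteration of \citet{Cao2026} with $R+D^\top P^0D>0$, every gain after the initial one is mean-square stabilizing. Under a controllability-type condition, we give a necessary and sufficient test for convergence of the weights, and the exact order $1/l$ for convergent nonterminating runs (Theorem~\ref{t:iter}).
\item[(2).] Suppose that the expert gains are known, $\operatorname{rank}[C,D]\ge2$, and one run is recorded continuously with pathwise excitation. If the deterministic MF state is recorded and the diffusion does not vanish along it, we recover equivalent weights exactly (Theorem~\ref{t:exact}). Without that state, we obtain stabilizing gains with error $O((NT)^{-r/2})$ with high probability (Theorem~\ref{t:upper}). When the expert feeds back the population average, no estimator with well-conditioned weights is locally uniformly faster (Theorem~\ref{t:lower}).
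\item[(3).] For generic single-input systems, $\lfloor n/10\rfloor\le r\le n$. For generic systems with $m\ge7$ and $n\ge30m$, we have $r=3$, and the lower bound holds for all estimators (Theorem~\ref{t:generic}).
\end{enumerate}

Section~\ref{s:problem} formulates the problem. Sections~\ref{s:model} and~\ref{s:free} treat the model-based and model-free settings. Section~\ref{s:generic} estimates the order $r$, and Section~\ref{s:end} concludes.

\textbf{Notation:} $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $a\lesssim b$ if $a/b$ is bounded by a constant, and $a\asymp b$ if also $b\lesssim a$. For a power series $f$ in $\lambda$, $[\lambda^j]f$ is the coefficient of $\lambda^j$. A property is generic if it holds outside the zero set of a nonzero polynomial in the parameters.

\section{Problem Formulation}\label{s:problem}
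\subsection{Mean-Field Social Control for the Expert Population}
All agents, experts and learners, obey
\begin{equation}\label{sde}
dx_i=(Ax_i+Bu_i)dt+(Cx_i+Du_i)dw_i,
\end{equation}
where $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, and the $w_i$ are independent scalar Brownian motions, independent of the initial states. The system $\sys=(A,B,C,D)$ is unknown. A population with average state $x^{\rm av}$ has the social cost
\[
\mathbb E\int_0^\infty\sum_i\big(x_i^\top Qx_i-(x^{\rm av})^\top Q_\Gamma x^{\rm av}+u_i^\top Ru_i\big)dt .
\]
The weights $\theta=(Q,R,Q_\Gamma)$ are symmetric and may be indefinite. As in the algorithms of \citet{Cao2026}, $Q_\Gamma$ is learned as a free symmetric matrix.

A gain $K$ is a \emph{stabilizer} if $u_i=-Kx_i$ makes \eqref{sde} mean-square stable. Let
\[
\cL_K(X)=(A-BK)^\top X+X(A-BK)+(C-DK)^\top X(C-DK).
\]
\begin{lem}[\citealp{Rami2000}]\label{l:lyap}
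$K$ is a stabilizer if and only if $\cL_K(X)<0$ for some $X>0$. In that case $-\cL_K$ is invertible, and its inverse preserves positive semidefiniteness and positive definiteness.
\end{lem}

The stochastic algebraic Riccati equations (SAREs) of the problem are
\begin{equation}\label{sare}
\begin{gathered}
A^\top P+PA+C^\top PC-K^\top\Lambda K+Q=0,\\
(A-BK)^\top S+S(A-BK)-\bar K^\top\Lambda\bar K-Q_\Gamma=0,\\
\Lambda=R+D^\top PD,\qquad\Lambda K=B^\top P+D^\top PC,\qquad\Lambda\bar K=B^\top S.
\end{gathered}
\end{equation}
A solution is \emph{stabilizing} if $\Lambda>0$, $K$ is a stabilizer, and $A-B(K+\bar K)$ is Hurwitz. By the usual completion of squares, there is at most one such solution.

\begin{assum}\label{a:expert}
For the expert's unknown weights, \eqref{sare} has a stabilizing solution. Its gains $K_e$ and $\bar K_e$ are known.
\end{assum}

We distinguish two implementations of the expert policy.
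\begin{enumerate}
\item[] \emph{Case I:} $u_i=-K_ex_i-\bar K_e\bar x_e$, where $\dot{\bar x}_e=(A-B(K_e+\bar K_e))\bar x_e$ and $\bar x_e$ is recorded. This is the setting of \citet{Cao2026}.
\item[] \emph{Case II:} $u_i=-K_ex_i-\bar K_ex^{\rm av}$, where $x^{\rm av}$ is the average over the experts.
\end{enumerate}
In both cases the gains follow from a noise-free linear regression whenever the regressors have full rank. This is how \citet{Cao2026} obtain them.

\subsection{Inverse RL Problem for the Learner}
If \eqref{sare} has a stabilizing solution for the weights $\theta$ on the true system, define
\[
\err(\theta)=\|K-K_e\|+\|\bar K-\bar K_e\|.
\]
Otherwise set $\err(\theta)=\infty$. Thus a finite error includes closed-loop stability. The weights are \emph{equivalent} if $\err(\theta)=0$. Positive scaling of $\theta$ does not change the error.

If $R$ is free, let $\Theta$ be the space of all weights. If $R$ is prescribed to be $R_0\ne0$, let $\Theta$ be the subspace on which $R=\tau R_0$ for a scalar $\tau$. We then require $\tau>0$ and divide the final weights by $\tau$.

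\begin{assum}\label{a:solv}
$\Theta$ contains equivalent weights, with $\tau>0$ if $R$ is prescribed.
\end{assum}
This is necessary for the problem to have a solution, and it is automatic when $R$ is free.

The data are the paths $z_i=(x_i^\top,u_i^\top)^\top$ on $[0,T]$ of all $N$ agents, experts and learners together.

\begin{assum}\label{a:data}
The matrix $G=[C,D]$ has rank at least two, the inputs are adapted and continuous, and almost surely:
\begin{enumerate}
\item[(a)] the matrices $z_i(t)z_i(t)^\top$, $i\le N$, $t\le T$, span $\mathbb S^{n+m}$;
\item[(b)] $Gz_i(t)\ne0$ for every $i$ and almost every $t$.
\end{enumerate}
\end{assum}

\begin{rem}\label{r:exc}
Suppose that the joint initial state has a density and the closed loop is affine. Given the noise, the flow is an invertible affine map, so the joint state has a density at every time. Hence (b) holds if each $Gz_i$ is a nonconstant affine function of the joint state.

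Condition (a) holds if $(n+1)(n+2)/2$ agents use $u_i=-Kx_i+v(t)$, where $v$ is deterministic and the matrices $v(t)v(t)^\top$ span $\mathbb S^m$. Indeed, choose finitely many times $t_j$ that give a spanning set. At each $t_j$, the states of these agents almost surely lie on no quadric. A quadratic form in $(x,v)$ that vanishes on the data therefore vanishes at $(x,v(t_j))$ for all $x$ and $j$, and so it is zero. In Case I, the experts themselves qualify if $v=-\bar K_e\bar x_e$ has the spanning property, and then no exploration is needed.
\end{rem}

\begin{prob}
From one run, find $\hat\theta\in\Theta$ with $\err(\hat\theta)$ as small as possible.
\end{prob}

\section{Model-Based Framework}\label{s:model}
\subsection{Policy Evaluation and the Residual}
Put $A_e=A-BK_e$, $C_e=C-DK_e$, $A_c=A_e-B\bar K_e$ and $C_c=C_e-D\bar K_e$. Let $\cG=(-\cL_{K_e})^{-1}$, let $\bar\cG$ be the inverse of $X\mapsto-A_c^\top X-XA_c$, and let $\cB(X)=B^\top X+D^\top XC_e$. Evaluating the expert policy under $\theta$ gives the linear maps
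\begin{equation}\label{eval}
\begin{gathered}
P(\theta)=\cG(Q+K_e^\top RK_e),\qquad\Lambda(\theta)=R+D^\top P(\theta)D,\\
S(\theta)=\bar\cG(\bar K_e^\top\Lambda(\theta)\bar K_e-Q_\Gamma),\\
E(\theta)=\cB(P(\theta))-RK_e,\qquad\bar E(\theta)=B^\top S(\theta)-\Lambda(\theta)\bar K_e.
\end{gathered}
\end{equation}
We call $\cE=(E,\bar E)$ the residual. Set $Z(\theta)=\Lambda(\theta)$ if $R$ is free, and $Z(\theta)=\operatorname{diag}(\Lambda(\theta),\tau)$ if $R$ is prescribed.

\begin{lem}\label{l:res}
Let Assumption~\ref{a:expert} hold. The following statements hold with constants that are uniform over $\theta$ and over systems near $\sys$.
\begin{enumerate}
\item[(1)] If $\Lambda(\theta)\ge\frac12I$ and $\|\cE(\theta)\|$ is small enough, then $\err(\theta)\lesssim\|\cE(\theta)\|$.
\item[(2)] If $\err(\theta)\le1$, then $\Lambda(\theta)>0$ and $\|\cE(\theta)\|\lesssim\|\Lambda(\theta)\|\err(\theta)$.
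\end{enumerate}
In particular, $\theta$ is equivalent if and only if $\cE(\theta)=0$ and $\Lambda(\theta)>0$.
\end{lem}
\begin{pf}
Write the unknowns of \eqref{sare} as $P(\theta)-X$ and $S(\theta)-\bar X$. Put $\Lambda_*=\Lambda(\theta)-D^\top XD$, $F=\Lambda_*(K-K_e)$ and $\bar F=\Lambda_*(\bar K-\bar K_e)$. Subtracting \eqref{eval} shows that, for $\Lambda_*>0$, the system \eqref{sare} is equivalent to
\begin{align*}
F&=E-\cB(X),\qquad\bar F=\bar E-B^\top\bar X+D^\top XD\bar K_e,\\
X&=\cG(F^\top\Lambda_*^{-1}F),\\
\bar X&=\bar\cG\big(\bar K_e^\top D^\top XD\bar K_e+\bar F^\top\Lambda_*^{-1}\bar F+F^\top\bar K+\bar K^\top F\big),
\end{align*}
where $\bar K=\bar K_e+\Lambda_*^{-1}\bar F$.

For (1), let $\eta=\|\cE(\theta)\|$ be small. On the ball $\|X\|\le\eta$ we have $\Lambda_*\ge\frac14I$, and the right side of the equation for $X$ has size $O(\eta^2)$ and Lipschitz constant $O(\eta)$. Hence it has a fixed point. With this $X$, the right side of the equation for $\bar X$ is a constant term of size $O(\eta)$ plus terms quadratic in $(F,\bar F)$. It is therefore a contraction of a ball of radius $O(\eta)$. The resulting gains are within $O(\eta)$ of the expert's. They are stabilizing because stability is an open condition.

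For (2), the equation for $X$ gives $X\ge0$, so $0<\Lambda_*\le\Lambda(\theta)$. Thus $F$, $\bar F$, $X$ and $\bar X$ are all $O(\|\Lambda(\theta)\|\err(\theta))$. The first two equations give the same bound for $E$ and $\bar E$. \hfill$\square$
\end{pf}

With a known model, equivalent weights are thus given by the convex program
\begin{equation}\label{sdp}
\min\{\|\theta\|:\ \theta\in\Theta,\ \cE(\theta)=0,\ Z(\theta)\ge I\}.
\end{equation}
This is the indefinite MF form of the descriptions in \citet{Boyd1994} and \citet{Gunther2026}, and we claim no novelty for it.

\subsection{Analysis of the Two-Loop Iteration}
Fix $R$, and let $P^l,\Lambda^l,E^l$ be given by \eqref{eval} with $Q=Q^l$. Loop 1 of \citet{Cao2026} is, by their equation (35),
\begin{equation}\label{loop}
\Delta_l=K^l-K_e=(\Lambda^l)^{-1}E^l,\qquad Q^{l+1}=Q^l+\Delta_l^\top\Lambda^l\Delta_l.
\end{equation}
Loop 2 is the same recursion for the system $(A_e,B,0,0)$, the gain $\bar K_e$, the control weight $\Lambda^*=\lim\Lambda^l$, and the state weight $-Q_\Gamma$. The next theorem therefore covers both loops.

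\begin{thm}\label{t:iter}
Let $K_e$ be a stabilizer and $\Lambda^0>0$.
\begin{enumerate}
\item[(1)] $Q^l$, $P^l$ and $\Lambda^l$ are nondecreasing, and $K^l$ is a stabilizer for every $l\ge1$.
\item[(2)] If $\{Q^l\}$ is bounded, then it has a limit $Q^*$ and $K^l\to K_e$. Unless $K^1=K_e$, we have $\|Q^*-Q^l\|\gtrsim1/l$.
\item[(3)] Suppose that some $Y$ satisfies $\tr(Y\cB(\cG(W)))>0$ for all nonzero $W\ge0$. Then $\{Q^l\}$ is bounded if and only if $\tr(YE^l)\le0$ for all $l$. In that case, unless $K^1=K_e$,
\[
\|K^l-K_e\|\asymp\|Q^*-Q^l\|\asymp1/l.
\]
\end{enumerate}
The constants may depend on $Q^0$ and $R$.
\end{thm}
\begin{pf}
Monotonicity follows by induction from \eqref{loop} and Lemma~\ref{l:lyap}. For all $\Delta$ and $X$,
\begin{equation}\label{shift}
\cL_{K_e+\Delta}(X)=\cL_{K_e}(X)-\Delta^\top\cB(X)-\cB(X)^\top\Delta+\Delta^\top D^\top XD\Delta .
\end{equation}
Take $X=P^{l+1}-P^l=\cG(\Delta_l^\top\Lambda^l\Delta_l)$. Then $\cB(X)=\Lambda^{l+1}\Delta_{l+1}-\Lambda^l\Delta_l$ and $D^\top XD=\Lambda^{l+1}-\Lambda^l$. This gives equation (41) of \citet{Cao2026}:
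\[
\cL_{K^{l+1}}(X)=-\Delta_{l+1}^\top\Lambda^{l+1}\Delta_{l+1}-(\Delta_{l+1}-\Delta_l)^\top\Lambda^l(\Delta_{l+1}-\Delta_l).
\]
For $H=\cG(I)>0$, \eqref{shift} and Young's inequality give $\cL_{K^{l+1}}(H)\le-\frac12I+\gamma\Delta_{l+1}^\top\Delta_{l+1}$ with a constant $\gamma$. For small $t>0$, we obtain $X+tH>0$ and $\cL_{K^{l+1}}(X+tH)<0$. This proves (1).

Next, a bounded monotone sequence converges, so $\Delta_l\to0$ and $E^l\to0$. If $l\ge1$ and $\Delta_{l+1}=0$, then \eqref{shift} gives $\cL_{K^l}(X)=\Delta_l^\top\Lambda^{l+1}\Delta_l\ge0$. Hence $X\le0$, so $X=0$ and $\Delta_l=0$. Thus $K^1\ne K_e$ implies that $\omega_l=\tr(Q^*-Q^l)>0$ for all $l$. Now
\begin{equation}\label{tail}
E^l=-\cB(\cG(Q^*-Q^l)),\qquad\omega_l-\omega_{l+1}\asymp\|E^l\|^2 .
\end{equation}
Therefore $\omega_l-\omega_{l+1}\lesssim\omega_l^2$. It follows that $\omega_{l+1}/\omega_l\to1$ and $1/\omega_{l+1}-1/\omega_l\lesssim1$, which proves (2).

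Finally, in (3), compactness gives $\tr(YE^j)-\tr(YE^l)\gtrsim\tr(Q^j-Q^l)$ for $j\ge l$. If all these traces are nonpositive, $\{Q^j\}$ is bounded. Conversely, if it is bounded, letting $j\to\infty$ gives $-\tr(YE^l)\gtrsim\omega_l\ge0$. Then $\|E^l\|\asymp\omega_l$, and \eqref{tail} yields $1/\omega_{l+1}-1/\omega_l\asymp1$. \hfill$\square$
\end{pf}

\begin{rem}
Since $\cG(W)\ge\int_0^\infty e^{A_e^\top t}We^{A_et}dt$ for $W\ge0$, the hypothesis of (3) holds with $Y=B$ if $(A,B)$ is controllable and $D=0$. It persists under small perturbations of the data. For controllable $(A,B)$, it always holds in Loop 2.
\end{rem}

\begin{rem}
\citet{Cao2026} assume $Q^0\le Q^*$. If $Q^*$ denotes the limit, this includes boundedness. An arbitrary equivalent weight $\hat Q$ cannot play the role of $Q^*$. Let $C=D=0$, $m=1$ and $R=1$, and let $B\ne0$ not be an eigenvector of $A_e$. Take $Q^0=\hat Q-tW$, where $W$ projects orthogonally onto $B^\perp$ and $t>0$ is small. Then $K^0$ is a stabilizer and $E^0B=-tB^\top\cG(W)B<0$. The number $B^\top(\hat Q-Q^l)B=2E^lA_eB$ is nonincreasing in $l$ and negative at $l=1$. Hence $K^l\not\to K_e$.
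\end{rem}

\begin{rem}
The two equations must in general be treated together. Let $A=C=0$, $B=Q_e=I_2$, $D=\operatorname{diag}(1,0)$ and $R=R_e=\operatorname{diag}(0,1)$, so that $K_e=I$. Choose the expert's $Q_\Gamma$ so that $\bar K_e=\frac12\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. From $Q^0=\operatorname{diag}(\frac12,1)$, Loop 1 stops at once with $\Lambda^*=Q^0$. Every gain $\bar K$ of Loop 2 makes $\Lambda^*\bar K$ symmetric, whereas $\Lambda^*\bar K_e$ is not symmetric. So Loop 2 cannot reach $\bar K_e$. The method below is joint, and it does not produce a monotone sequence of weights.
\end{rem}

\section{Model-Free Inverse RL from One Run}\label{s:free}
\subsection{Data-Driven Solutions}
Put $\epsilon=(NT)^{-1/2}$ and $M=[A,B]$, and consider the line of systems
\[
\sys_\lambda=(A+\lambda C,\ B+\lambda D,\ C,\ D),\qquad\lambda\in\mathbb R .
\]
As usual for continuously observed diffusions, quadratic variations and It\^o integrals along the record are treated as statistics. Changing the sign of $(C,D,w_i)$ changes neither the data nor \eqref{sare}, so we take the first nonzero entry of $G$ to be positive.

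\begin{lem}\label{l:id}
Under Assumption~\ref{a:data}, the record almost surely determines the line $\{\sys_\lambda\}$ and the system $\sys_{\hat\lambda}$, where $\hat\lambda=(NT)^{-1}\sum_iw_i(T)$ is Gaussian with mean zero and variance $\epsilon^2$. Part (b) of the assumption is not needed to determine the line.
\end{lem}
\begin{pf}
The quadratic variation of $x_i$ has derivative $Gz_iz_i^\top G^\top$. By (a), it determines $Gzz^\top G^\top$ for all $z$. Another matrix $G'$ with the same values satisfies $G'z=\pm Gz$ for each $z$. A vector space is not the union of two proper subspaces, so $G'=\pm G$. Thus $G$ is known.

Write $a\wedge b=ab^\top-ba^\top$. Since $Gz_i\wedge Gz_i=0$, the matrix $M'=M$ solves the linear equations
\begin{equation}\label{wedge}
\int_0^tGz_i\wedge dx_i=\int_0^tGz_i\wedge M'z_i\,ds,\qquad i\le N,\ t\le T.
\end{equation}
If $M+H$ is another solution, then (a) gives $Gz\wedge Hz=0$ for all $z$. Regard the rows $g_j$ of $G$ and $h_j$ of $H$ as linear forms, numbered so that $g_1,g_2$ are independent. From $g_1h_2=g_2h_1$ we get $h_1=\mu g_1$. Then $g_1h_j=g_jh_1$ gives $H=\mu G$. So the solution set of \eqref{wedge} is $M+\mathbb RG$.

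Let $M'=M+\mu G$ be its element of least norm, which is deterministic. The observable process $y_i=x_i-\int M'z_i\,dt$ satisfies $dy_i=Gz_i(dw_i-\mu\,dt)$. By (b),
\begin{equation}\label{Mhat}
\hat M=M'+\frac G{NT}\sum_i\int_0^T\frac{(Gz_i)^\top dy_i}{\|Gz_i\|^2}=M+\hat\lambda G .
\end{equation}
This proves the lemma. \hfill$\square$
\end{pf}

In Case I, the MF state supplies the missing scalar.

\begin{thm}\label{t:exact}
Consider Case I under Assumptions~\ref{a:expert}--\ref{a:data}, where Assumption~\ref{a:data}(b) may be omitted. Suppose that $C_c\bar x_e(t)\ne0$ for some $t\le T$. Then, with probability one, the record determines $\sys$, and \eqref{sdp} returns weights with $\err(\hat\theta)=0$. The horizon $T>0$ is arbitrary.
\end{thm}
\begin{pf}
Let $\bar z$ have the components $\bar x_e$ and $-(K_e+\bar K_e)\bar x_e$. Then $\dot{\bar x}_e=M\bar z$ and $G\bar z=C_c\bar x_e$. For a solution $M'=M+\mu G$ of \eqref{wedge}, we have $M'\bar z-\dot{\bar x}_e=\mu G\bar z$, which determines $\mu$. Program \eqref{sdp} is feasible by Assumption~\ref{a:solv} and scaling. Its solution is equivalent by Lemma~\ref{l:res}. \hfill$\square$
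\end{pf}

\subsection{Model-Free Implementation without the MF State}
Keep $K_e$ and $\bar K_e$ fixed, and let a subscript $\lambda$ refer to $\sys_\lambda$. Let $q(\lambda)$ be the product of the determinants of the two Lyapunov operators on $\mathbb S^n$, so that $q(0)\ne0$. Both operators are affine in $\lambda$. By Cramer's rule, $q(\lambda)\cE_\lambda(\theta)$ is a polynomial in $\lambda$ of degree at most $\nu=n(n+1)$.

\begin{defn}
Let $J_j=\frac1{j!}\partial_\lambda^j\cE_\lambda|_{\lambda=0}$ and $\cV_k=\{\theta\in\Theta:J_j\theta=0\text{ for }j<k\}$. The \emph{order} of the problem is
\[
r=\sup\{k:\ Z(\theta)>0\text{ for some }\theta\in\cV_k\}.
\]
\end{defn}
Assumption~\ref{a:solv} says that $r\ge1$. On $\cV_{\nu+1}$ the residual vanishes identically in $\lambda$, so $r\in\{1,\dots,\nu,\infty\}$. Algorithm~\ref{alg} consists of convex programs and does not need to know $r$.

\begin{algorithm}[ht]
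\caption{Inverse RL from one run, without the MF state.}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Identification:} Compute $\sys_{\hat\lambda}$ from the quadratic variation, \eqref{wedge} and \eqref{Mhat}.
\STATE \textbf{Policy evaluation:} Compute $\hat Z=Z_{\hat\lambda}$ and $\hat J_j=\frac1{j!}\partial_\lambda^j\cE_\lambda|_{\lambda=\hat\lambda}$ for $j\le\nu$.
\STATE \textbf{Weight computation:} Over $\theta\in\Theta$ with $\hat Z(\theta)\ge I$, and with $\min\emptyset=\infty$, compute
\begin{align*}
v_k&=\min\Big\{\|\theta\|+\sum_{j<k}\epsilon^{j-k}\|\hat J_j\theta\|\Big\},\qquad 1\le k\le\nu,\\
v_\infty&=\min\{\|\theta\|:\ \hat J_0\theta=\dots=\hat J_\nu\theta=0\}.
\end{align*}
\STATE \textbf{Output:} Return a minimizer $\hat\theta$ for the largest $k\in\{1,\dots,\nu,\infty\}$ with $v_k\le\epsilon^{-1/2}$. Return $0$ if there is none or if Step 2 is undefined.
\end{algorithmic}
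\end{algorithm}

\begin{thm}\label{t:upper}
Let Assumptions~\ref{a:expert}--\ref{a:data} hold. There are constants $c,c'>0$, depending only on $\sys$, the expert gains and $\Theta$, with the following properties.

If $r<\infty$, $\rho\ge1$ and $\rho^{2r}\epsilon\le c$, then with probability at least $1-2e^{-\rho^2/2}$ the output of Algorithm~\ref{alg} satisfies:
\begin{enumerate}
\item[(1)] $Z(\hat\theta)\ge\frac12I$ and $\|\hat\theta\|\le c'\rho^r$;
\item[(2)] the SAREs of the true system have a stabilizing solution for $\hat\theta$;
\item[(3)] both $\err(\hat\theta)$ and the distance from $\hat\theta$ to the equivalent weights are at most $c'\rho^{2r}(NT)^{-r/2}$.
\end{enumerate}
If $r=\infty$ and $\epsilon\le c$, then $\err(\hat\theta)=0$ with probability at least $1-2e^{-c^2NT/2}$.
\end{thm}
\begin{pf}
Fix $\theta^*\in\cV_r$ with $Z(\theta^*)\ge2I$. First let $r<\infty$. We work on the event $|\hat\lambda|\le\rho\epsilon$, which has the stated probability. For small $c$, we have $\hat Z(\theta^*)\ge I$ and $\|\hat J_j\theta^*\|\lesssim(\rho\epsilon)^{r-j}$ for $j<r$. Hence $v_r\lesssim\rho^r$, and so $v_r\le\epsilon^{-1/2}$. The selected index $k$ is therefore at least $r$.

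Since $\|\hat\theta\|\le v_k\le\epsilon^{-1/2}$, we have $\|Z(\hat\theta)-\hat Z(\hat\theta)\|\lesssim\rho\epsilon^{1/2}\le c^{1/2}$. Thus $Z(\hat\theta)\ge\frac12I$. Let $j<k'\le\min\{k,\nu+1\}$. We know that $\|\hat J_i\hat\theta\|\le v_k\epsilon^{k'-i}$ for $i<k'$. Taylor's formula at $\hat\lambda$ gives
\begin{equation}\label{taylor}
\|J_j\hat\theta\|\lesssim\sum_{i=j}^{k'-1}|\hat\lambda|^{i-j}\|\hat J_i\hat\theta\|+|\hat\lambda|^{k'-j}\|\hat\theta\|\lesssim v_k(\rho\epsilon)^{k'-j}.
\end{equation}
The distance to the kernel of a fixed linear map is at most a constant times the norm of the image. If $k>r$, then \eqref{taylor} with $k'=r+1$ puts $\hat\theta$ within $O(c^{1/2})$ of $\cV_{r+1}$. The nearest point has $Z>0$, which contradicts the definition of $r$. Hence $k=r$, and (1) follows.

Now \eqref{taylor} with $j=0$ and $k'=r$ gives $\|\cE(\hat\theta)\|\lesssim\rho^{2r}\epsilon^r\le c$. Lemma~\ref{l:res} yields (2) and the error bound. The nearest point of $\cV_1$ is within $O(\rho^{2r}\epsilon^r)$ and has $Z>0$, so it is equivalent. This proves (3).

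Finally, let $r=\infty$ and $|\hat\lambda|\le c$. Then $v_\infty\le\|\theta^*\|\le\epsilon^{-1/2}$. The polynomial $q(\lambda)\cE_\lambda(\hat\theta)$ has a zero of order $\nu+1$, so it vanishes identically. Also $Z(\hat\theta)\ge(1-O(c))I>0$. Hence $\hat\theta$ is equivalent. \hfill$\square$
\end{pf}

\subsection{Optimality of the Rate}
An \emph{experiment} consists of an initial distribution and of input laws that are nonanticipative functionals of the $N$ states and an independent random seed. Both are the same for all $\sys_\lambda$. We require the closed loop to have a solution on $[0,T]$ that is unique in law, and denote that law by $\mathbf P_\lambda$. This covers Case II with arbitrary adaptive exploration by the learners. It excludes Case I, in which $\bar x_e$ depends on $\lambda$.

\begin{thm}\label{t:lower}
Let Assumptions~\ref{a:expert} and~\ref{a:solv} hold.
\begin{enumerate}
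\item[(1)] Let $r<\infty$ and $\kappa>0$. There is $c>0$ such that, for $\epsilon\le c$, every experiment and every estimator $\hat\theta\in\Theta$, some $\lambda\in[0,\epsilon]$ satisfies
\[
\mathbf P_\lambda\big\{\err_\lambda(\hat\theta)\le c\epsilon^r\ \text{and}\ \kappa Z_\lambda(\hat\theta)\ge\|\hat\theta\|I\big\}\le1-\frac1{3(\nu+1)^2}.
\]
\item[(2)] Suppose that, for some $k\ge1$,
\begin{equation}\label{U}
\|\Lambda_\lambda(\theta)\|\lesssim\max_{i\le k}\|\partial_\lambda^i\cE_\lambda(\theta)\|\qquad\text{for all $\theta\in\Theta$ and all small $\lambda$}.
\end{equation}
Then $r\le k$, and the same bound holds for the event $\{\err_\lambda(\hat\theta)\le c\epsilon^k\}$, with no conditioning requirement.
\end{enumerate}
\end{thm}
\begin{pf}
In (1), put $k=r$. Let $\lambda_j=j\epsilon/\nu$ for $0\le j\le\nu$. We first show that no $\theta$ meets the stated requirement at all of these points.

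Suppose that $\theta$ does, and put $L=\max_j\|\Lambda_{\lambda_j}(\theta)\|$. By Lemma~\ref{l:res}, $L>0$ and $\|\cE_{\lambda_j}(\theta)\|\lesssim cL\epsilon^k$. Lagrange interpolation of $q(\lambda)\cE_\lambda(\theta)$, followed by division by $q$, gives
\[
\|\partial_\lambda^i\cE_\lambda(\theta)\|\lesssim cL\epsilon^{k-i}\le cL,\qquad i\le k,\quad0\le\lambda\le\epsilon .
\]
In (2), this gives $L\lesssim cL$, which is false for small $c$. In (1), we have $L\lesssim\|\theta\|$, so $\theta$ is within $O(c\|\theta\|)$ of $\cV_{r+1}$. Since $Z(\theta)\ge\|\theta\|I/\kappa$, the nearest point has $Z>0$ for small $c$. This contradicts the definition of $r$.

Consequently, for some $j$, the event $\Omega$ that $\hat\theta$ fails at $\lambda=\lambda_j$ has $\mathbf P_0(\Omega)\ge1/(\nu+1)$. By Girsanov's theorem and uniqueness in law, weighting $\mathbf P_0$ by $\xi=\exp(\lambda\sum_iw_i(T)-\lambda^2NT/2)$ gives the record the law $\mathbf P_\lambda$. The Cauchy--Schwarz inequality yields
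\[
\mathbf P_0(\Omega)^2\le\mathbf P_\lambda(\Omega)\,\mathbb E_0\xi^{-1}=\mathbf P_\lambda(\Omega)e^{\lambda^2NT}\le3\mathbf P_\lambda(\Omega).
\]
Finally, \eqref{U} forces $\Lambda=0$ on $\cV_{k+1}$, so $r\le k$. \hfill$\square$
\end{pf}

Theorem~\ref{t:lower} is a minimax bound for the inverse problem when the nearby systems $\sys_\lambda$ also admit equivalent weights. The next section proves this for generic systems with $n\ge10m$.

\section{The Order of Generic Systems}\label{s:generic}
Fix $k\ge1$. We write $\equiv$ for equality modulo $\lambda^k$, and $\langle f\rangle$ for the truncation of $f$ to degree less than $k$ in $\lambda$. A matrix whose entries are rational in the parameters has generic rank at least its rank in any one example. Our examples use $5k$ pairs $(a_g,c_g)$, with every $a_g>\max_hc_h^2$, divided into four families:
\begin{itemize}
\item $\cI_0$ has $c_g=0$ and $2k$ distinct values $a_g$;
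\item $\cI_1$ and $\cI_2$ have $c_g=1$ and $c_g=2$, respectively, and $k$ distinct values $a_g$ each;
\item $\cI_3$ has a common value $a_g=a_*$ and $k$ distinct values $c_g>0$.
\end{itemize}
Let $\cI_+=\cI_1\cup\cI_2\cup\cI_3$ and $s_g=c_g\lambda-a_g$. If $c_g+c_h>0$, then $s_g=-s_h$ at the point $\lambda_{gh}=(a_g+a_h)/(c_g+c_h)$.

\begin{lem}\label{l:plane}
Let $f_g$ and $f_h'$ be polynomials of degree less than $k$ with $f_g(\lambda_{gh})=f_h'(\lambda_{gh})$ for $g\in\cI_+$ and $h\in\cI_0$. Then there is a polynomial $\phi(\lambda,s)$ of total degree less than $k$ with
\[
f_g=\phi(\lambda,s_g),\qquad f_h'=\phi(\lambda,-s_h)
\]
for these $g,h$. If the polynomials are given for all indices and the hypothesis holds whenever $c_g+c_h>0$, then the conclusion holds for all $g,h$.
\end{lem}
\begin{pf}
Write $f_h'=\sum_{i<k}\lambda^i\phi_i(a_h)$. This defines functions $\phi_i$ on a set of $2k$ points. On that set, for $g\in\cI_+$,
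\begin{equation}\label{interp}
\sum_{i<k}\Big(\frac{s+a_g}{c_g}\Big)^i\phi_i(s)=f_g\Big(\frac{s+a_g}{c_g}\Big).
\end{equation}
The equations with $g\in\cI_3$ form a Vandermonde system in $1/c_g$. They give $\phi_i(s)=p_i(s)/(s+a_*)^i$ with $\deg p_i<k$, and we extend $\phi_i$ by this formula. After multiplication by $(s+a_*)^{k-1}$, both sides of \eqref{interp} are polynomials of degree at most $2k-2$. So \eqref{interp} holds identically for every $g\in\cI_+$.

For $g\in\cI_1$, the matrix $((s+a_g)^i)$ has a constant nonzero determinant. Hence each $\phi_i$ is a polynomial, necessarily of degree less than $k-i$. Take $\phi=\sum_i\lambda^i\phi_i(s)$.

For the last claim, if $h\in\cI_+$, then $f_h'-\phi(\lambda,-s_h)$ vanishes at the $k$ points $\lambda_{gh}$ with $g\in\cI_1$, so it is zero. The same argument with $h\in\cI_1$ then treats $g\in\cI_0$. \hfill$\square$
\end{pf}

The next lemma describes which Taylor coefficients the weights can produce. Write $B_\lambda=B+\lambda D$ and $A_\lambda=A_c+\lambda C_c$.

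\begin{lem}\label{l:range}
Let $n\ge10mk$. The following hold generically.
\begin{enumerate}
\item[(1)] As $W$ ranges over $\mathbb S^n$, the truncation of $\big(\cB_\lambda(\cG_\lambda W),\,D^\top(\cG_\lambda W)D\big)$ ranges over all polynomials of degree less than $k$ with values in $\mathbb R^{m\times n}\times\mathbb S^m$.
\item[(2)] An $m\times n$ power series $H$ satisfies $H\equiv B_\lambda^\top\bar\cG_\lambda W$ for some $W\in\mathbb S^n$ if and only if
\[
H_j=\big\langle HA_\lambda^jB_\lambda-(-1)^j(HA_\lambda^jB_\lambda)^\top\big\rangle
\]
satisfies $H_0=0$ and $\deg H_j\le j+1$ for all $j\ge1$.
\end{enumerate}
\end{lem}
\begin{pf}
For the example, assign $2m$ states to each index $g$. Take the closed-loop drift and diffusion matrices block diagonal, with blocks $-a_gI$ and $c_gI$. Let the blocks of $B$ and $D$ be $[I,0]^\top$ and $[0,I]^\top$. Any remaining states receive the values $(a_g,c_g)$ of one $g\in\cI_1$ and zero rows in $B$ and $D$. We use the fact that, for $\alpha,\gamma\ne0$,
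\begin{equation}\label{coef}
[\lambda^{k-1}]\frac f{\alpha-\gamma\lambda}=0\quad\Longleftrightarrow\quad\langle f\rangle(\alpha/\gamma)=0 .
\end{equation}

\textbf{(i) The individual equation.} A functional that annihilates the range is given by polynomials $Y\in\mathbb R^{n\times m}$ and $U\in\mathbb S^m$ of degree less than $k$ such that, for all $W$,
\[
[\lambda^{k-1}]\tr\big((\cG_\lambda W)\,\Xi\big)=0,\qquad\Xi=YB_\lambda^\top+C_eYD^\top+DUD^\top .
\]
The $(g,h)$ block of $\cG_\lambda W$ is $W_{gh}/(a_g+a_h-c_gc_h-\lambda(c_g+c_h))$. Let $X_g$ and $V_g$ be the upper and lower halves of the $g$th block of $Y$. By \eqref{coef}, for $g\in\cI_+$ and $h\in\cI_0$, the truncation of
\begin{equation}\label{block}
(\Xi+\Xi^\top)_{gh}=\begin{bmatrix}X_g+X_h^\top&(\lambda+c_g)X_g+V_h^\top\\V_g+(\lambda+c_h)X_h^\top&\ (\lambda+c_g)V_g+(\lambda+c_h)V_h^\top+2U\end{bmatrix}
\end{equation}
vanishes at $\lambda_{gh}$. Apply Lemma~\ref{l:plane} entrywise to the two upper blocks. This gives matrix polynomials $\phi,\psi$ with
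\[
X_g=\phi(\lambda,s_g),\quad(\lambda+c_g)X_g\equiv\psi(\lambda,s_g),\quad X_h^\top=-\phi(\lambda,a_h),\quad V_h^\top=-\psi(\lambda,a_h).
\]
Suppose that $\lambda^i$ is the lowest power of $\lambda$ occurring in $\phi$ or $\psi$, with coefficients $\phi_i(s)$ and $\psi_i(s)$. Then $c_g\phi_i(-a_g)=\psi_i(-a_g)$. The family $\cI_1$ gives $\psi_i=\phi_i$, and $\cI_2$ gives $\psi_i=2\phi_i$. This contradiction shows that $\phi=\psi=0$.

The lower blocks of \eqref{block} now show that $V_g$, and then $U$, vanish at $2k$ points. The same holds for the rows of $Y$ that belong to the remaining states. So $Y=0$ and $U=0$. The map is onto in the example, and hence generically.

\textbf{(ii) The MF equation.} If $H=B_\lambda^\top S$ with $S=\bar\cG_\lambda W$, then $H_0=0$. For $j\ge1$, telescoping gives
\[
H_j\equiv B_\lambda^\top\big(SA_\lambda^j-(-A_\lambda^\top)^jS\big)B_\lambda=-\sum_{i<j}B_\lambda^\top(-A_\lambda^\top)^iWA_\lambda^{j-1-i}B_\lambda ,
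\]
which has degree at most $j+1$. So the conditions are necessary. They amount to
\[
\ell=k\frac{m(m-1)}2+\sum_{j=1}^{k-3}(k-j-2)\frac{m(m-(-1)^j)}2
\]
scalar equations on $\langle H\rangle$. These are independent when $[B,A_cB,\dots,A_c^{k-1}B]$ has full column rank, which is generic. It remains to show that the annihilator of the range has dimension at most $\ell$ in the example.

Now $\Xi=YB_\lambda^\top$, and the denominators are $a_g+a_h-\lambda(c_g+c_h)$. Thus the truncation of \eqref{block}, with the terms containing $c_g$, $c_h$ and $U$ deleted, vanishes at $\lambda_{gh}$ whenever $c_g+c_h>0$. Lemma~\ref{l:plane} gives $\phi,\psi,\chi$ of total degree less than $k$ such that, for all $g$,
\begin{gather*}
X_g=\phi(\lambda,s_g)=-\phi(\lambda,-s_g)^\top,\qquad\langle\lambda X_g\rangle=\psi(\lambda,s_g),\\
V_g=-\psi(\lambda,-s_g)^\top,\qquad\langle\lambda V_g\rangle=\chi(\lambda,s_g).
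\end{gather*}
For $g\in\cI_0$, the $s_g$ are $2k$ distinct constants. Hence
\[
\phi(\lambda,s)=-\phi(\lambda,-s)^\top,\qquad\psi=\langle\lambda\phi\rangle,\qquad\chi=\langle\lambda^2\phi\rangle .
\]
Let $\lambda^is^j$ occur in $\phi$, with $j\ge1$. Then $i\le k-2$, so $\lambda^{i+1}s^j$ occurs in $\psi$ and $i+j\le k-2$. In turn, $\lambda^{i+2}s^j$ occurs in $\chi$, so $i+j\le k-3$. The coefficients of $\phi$ are symmetric for odd $j$ and skew-symmetric for even $j$. Therefore $\phi$ lies in a space of dimension $\ell$. The remaining rows of $Y$ vanish as in (i), so $\phi$ determines $Y$. \hfill$\square$
\end{pf}

\begin{thm}\label{t:generic}
For each $(n,m)$ there is a nonzero polynomial in the entries of $(A,B,C,D,K_e,\bar K_e)$ with the following property. If it does not vanish and Assumption~\ref{a:expert} holds, then the statements below hold for free $R$ and for every prescribed $R_0\ne0$.
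\begin{enumerate}
\item[(1)] If $n\ge10m$, then Assumption~\ref{a:solv} holds for $\sys_\lambda$ for all small $\lambda$. Moreover, $r\ge\lfloor n/10\rfloor$ if $m=1$, and $r\ge\min\{3,\lfloor n/(10m)\rfloor\}$ if $m\ge2$.
\item[(2)] If $m=1$, then \eqref{U} holds with $k=n$, and $r\le n$.
\item[(3)] If $m\ge7$ and $n\ge2m$, then \eqref{U} holds with $k=3$, and $r\le3$.
\end{enumerate}
\end{thm}
\begin{pf}
\textbf{(1)} Let $10mk\le n$, with $k\le3$ if $m\ge2$. Generically, $\bar K_eB$ has simple eigenvalues. They are real, because $\Lambda\bar K_eB=B^\top SB$ for the expert's solution. So $\bar K_eB_\lambda$ has an invertible real analytic matrix $V_\lambda$ whose rows are left eigenvectors. Put $L_\lambda=V_\lambda^\top V_\lambda>0$, with $L_\lambda=1$ if $m=1$. Then $L_\lambda\bar K_eB_\lambda$ is symmetric.

Fix any $R$. By Lemma~\ref{l:range}(1), we can choose $Q$ with $E_\lambda\equiv0$ and $\Lambda_\lambda\equiv L_\lambda$. To obtain $\bar E_\lambda\equiv0$, we need
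\[
B_\lambda^\top\bar\cG_\lambda Q_\Gamma\equiv H,\qquad H=B_\lambda^\top\bar\cG_\lambda(\bar K_e^\top L_\lambda\bar K_e)-L_\lambda\bar K_e .
\]
The matrix $HB_\lambda$ is symmetric. For $k\le3$, this is the only condition in Lemma~\ref{l:range}(2). For $m=1$, the first term of $H$ lies in the range, and $\bar K_eA_\lambda^jB_\lambda$ has degree at most $j+1$. So $Q_\Gamma$ exists in both cases, and $r\ge k$. For $k=1$, the argument uses only stability, rank conditions, and real simple eigenvalues of $\bar K_eB$. These persist for small $\lambda$.

\textbf{(2)} It suffices to show that $(J_0,\dots,J_n)$ is injective in one example, since injectivity is then generic and persists for small $\lambda$. Take $D=0$, $B=(1,\dots,1)^\top$, $C=\operatorname{diag}(c_j)$ with distinct $c_j>0$, $A_e=-aI$ with $a>\max c_j^2$, $K_e\ne0$ and $\bar K_e=0$. With $W=Q+K_e^\top RK_e$, the $i$th entry of $E_\lambda$ is
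\[
\sum_j\frac{W_{ji}}{2a-c_ic_j-\lambda(c_i+c_j)}-R(K_e)_i .
\]
The $n$ denominators have distinct zeros, and the common numerator has degree at most $n$. So a zero of order $n+1$ forces $W=0$ and $R=0$. The same argument for $\bar E_\lambda$ then gives $Q_\Gamma=0$.

\textbf{(3)} Put $F_1=\bar K_eB_\lambda$ and $F_2=\bar K_eA_\lambda B_\lambda$. Substitute $B_\lambda^\top S_\lambda=\Lambda_\lambda\bar K_e+\bar E_\lambda$ into the symmetric matrix $B_\lambda^\top S_\lambda B_\lambda$, and into the Lyapunov equation for $S_\lambda$ multiplied by $B_\lambda^\top$ and $B_\lambda$. This gives
\begin{align*}
\Lambda_\lambda F_1-F_1^\top\Lambda_\lambda&=(\bar E_\lambda B_\lambda)^\top-\bar E_\lambda B_\lambda,\\
\Lambda_\lambda F_2+F_2^\top\Lambda_\lambda+F_1^\top\Lambda_\lambda F_1&=B_\lambda^\top Q_\Gamma B_\lambda-\bar E_\lambda A_\lambda B_\lambda-(\bar E_\lambda A_\lambda B_\lambda)^\top .
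\end{align*}
On symmetric cubic polynomials $L=\sum_{p\le3}\lambda^pL^{(p)}$, define
\[
\Psi(L)=\big((LF_1-F_1^\top L)\bmod\lambda^4,\ [\lambda^3](LF_2+F_2^\top L+F_1^\top LF_1)\big).
\]
Since $B_\lambda^\top Q_\Gamma B_\lambda$ is quadratic, $\Psi(\Lambda_\lambda\bmod\lambda^4)$ is a linear function of $J_0\theta,\dots,J_3\theta$. If $\Psi$ is injective, this proves \eqref{U} at $\lambda=0$, and by continuity at nearby base points. So one injective example suffices.

For $n\ge2m$, we can take $[B,D]$ of full column rank. We then choose $\bar K_e$, and next $A_c$ and $C_c$, so that
\[
F_1=\operatorname{diag}(1,\dots,m)+\lambda\Pi,\qquad F_2=I-\tfrac12F_1^2,
\]
where $\Pi e_j=e_{j+1}$ is the cyclic shift. Then $\Psi(L)=0$ means that $L^{(3)}=0$ and, with $L^{(-1)}=0$ and subscripts taken modulo $m$,
\[
(j-i)L^{(p)}_{ij}=L^{(p-1)}_{i+1,j}-L^{(p-1)}_{i,j+1},\qquad1\le i,j\le m,\quad0\le p\le3 .
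\]
Suppose that $L^{(t)}$ is the first nonzero coefficient. It is diagonal. By induction, $L^{(t+p)}_{ij}=0$ when the cyclic distance between $i$ and $j$ exceeds $p$. For $1\le p\le3-t$, the indices $j-p$ and $j+1$ are at cyclic distance $\min\{p+1,m-p-1\}\ge p$, because $m\ge7$. So $L^{(t+p)}_{j-p,j}$ is a nonzero multiple of $L^{(t+p-1)}_{j-p+1,j}$. Hence $L^{(3)}_{j-3+t,j}$ is a nonzero multiple of $L^{(t)}_{jj}$. Since $L^{(3)}=0$, we get $L^{(t)}=0$, a contradiction. \hfill$\square$
\end{pf}

\begin{rem}
For $n\ge10m$, the proof of (1) also shows that every generic tuple with stabilizing gains and real eigenvalues of $\bar K_eB$ satisfies Assumption~\ref{a:expert}. These tuples contain a nonempty open set. For such tuples with $m\ge7$ and $n\ge30m$, Theorems~\ref{t:upper}--\ref{t:generic} show that the optimal rate in Case II, under Assumption~\ref{a:data}, is exactly $(NT)^{-3/2}$ among all estimators. The limit comes from the MF equation: by Lemma~\ref{l:range}(1), the individual equation alone allows the order $\lfloor n/(10m)\rfloor$.
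\end{rem}

\section{Conclusion}\label{s:end}
We have removed the initial stabilizer from the iteration of \citet{Cao2026} and found its exact rate under a controllability-type condition. Under Assumptions~\ref{a:expert}--\ref{a:data}, one finite run can replace exact expectations, and no initial weights are needed. The run gives exact weights when the MF state is recorded and the diffusion does not vanish along it. Otherwise it gives the rate $(NT)^{-r/2}$, with a matching lower bound for well-conditioned estimators in Case II.

These finite-data results rely on continuous, noiseless observation and on one Brownian motion per agent. We do not claim them for a fixed sampling period. The exact generic value of $r$ remains open outside the range $m\ge7$, $n\ge30m$.

\end{document}
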